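\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\title{\LARGE \bf Minimal Transformerless Realization of Passive Impedances: The Principle of Duality Holds up to Seven Elements and Fails from Eight On}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The principle of duality converts a planar $RLC$ realization of $Z(s)$ into a realization of $1/Z(s)$ with the same number of elements. This paper shows that its conclusion fails without planarity, even if the second network may have any topology. An explicit impedance of degree seven is realized with seven reactive elements and one resistor, whereas its reciprocal needs at least eight reactive elements, however many resistors are used. The set of impedances of transformerless networks with at most $N$ elements is proved to be closed under reciprocals if and only if $N\le 7$, and the gap can grow linearly with the degree. A second construction embeds the minimization of multiterminal resistor networks into that of two-terminal $RLC$ networks. It gives impedances all of whose minimal realizations contain a prescribed complete graph as a minor. It also shows that minimizing the total number of elements is complete for the existential theory of the reals when the element values of the input network are written with binary exponents.

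\medskip
\noindent{\em Keywords:} Passive network synthesis, minimal realization, network duality, nonplanar networks, inerters, computational complexity.
\end{abstract}

\section{Introduction}

Every positive-real function is the impedance of a network of resistors, inductors and capacitors \cite{BD49}, and hence of a network of dampers, springs and inerters \cite{Smi02}. The least number of elements needed is known only for special classes. These include classes of biquadratic and bicubic impedances \cite{JS11,Hug17,Hug18}. Wang, Chen, Li and Chen \cite{WCLC18,WCLC18s} studied seven-element series-parallel realizations of $k(s+z)^2/(s+p)^2$.

Such investigations enumerate configurations and halve the work by the principle of duality, which is formulated in \cite[Section~III]{WCLC18s}. The principle is valid for all the networks considered there, because they are planar. With one more element, a network together with its source can be nonplanar, and then it has no dual graph \cite{Whi32}. This alone says nothing about minimal realizations, since a different network of the same size might realize the reciprocal impedance. For networks with only two kinds of elements, the Foster forms always provide one. The question is therefore whether $Z$ and $1/Z$ are always equally hard to realize.

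This paper answers the question in the negative, with a counterexample of the smallest possible size. It then shows that minimal realizations cannot be confined to any fixed surface, and determines the computational complexity of minimizing the total number of elements for inputs with binary exponents.

Earlier work on nonplanar duals concerns the dual of a given structure. Such a dual can be built with ideal transformers \cite{Blo46}, on a matroid instead of a graph \cite{Wei77}, or on a two-dimensional complex \cite{NN17}. The absence of a structural dual among ordinary networks is discussed for resistive multiports in \cite{Wei77} and for superconducting circuits in \cite{OL24}. Here only one scalar function is prescribed, and all networks compete. No earlier counterexample in this sense is known to the author. Completeness for the existential theory of the reals was recently proved for a different realization problem, that of discrete-time positive systems \cite{Liu26}.

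Several known ideas are used. The counterexample combines Darlington's decomposition \cite{Dar39}, the vanishing of resistor currents at a zero of the real part \cite{Hug17}, and Cederbaum's use of unimodular matrices \cite{Ced58}. The second construction counts parameters, as in \cite{HMS19} and in the transcendence-degree method of algebraic complexity \cite{BCS97}. It also uses a finiteness argument from inverse eigenvalue problems \cite{Fri77} and the replacement of generic numbers by rapidly growing integers \cite{Koi97}.

\section{Preliminaries of Passive Network Synthesis}

A \emph{network} is a finite connected graph with two distinct terminals, whose edges are resistors, inductors and capacitors of positive value. Transformers and mutual inductances are excluded. Its \emph{labeled graph} records the kinds of the elements but not their values. Its \emph{augmented graph} has an additional source edge between the terminals.

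For a nonzero rational positive-real function $Z$, let $\mu(Z)$ be the least number of elements in a realization. Let $\nu(Z)$ be the least number of reactive elements, with no limit on the resistors. Then $\nu(Z)\ge\deg Z$, and $\mu(Z)\ge\nu(Z)+1$ unless $Z$ is lossless. Frequency inversion $s\mapsto1/s$ preserves both numbers, so every result below on $1/Z(s)$ also holds for $1/Z(1/s)$.

The following standard facts will be used. See \cite{DB13} for (F2) and \cite{Oxl11} for (F3) and (F4).

\begin{itemize}
\item[(F1)] \emph{Kirchhoff's formula.} Let $T(G)$ be the sum, over the spanning trees of $G$, of the products of the edge admittances. The impedance of $G$ is $T(G')/T(G)$, where $G'$ is obtained by identifying the terminals.
\item[(F2)] \emph{Kron reduction.} A resistor network with $q$ marked nodes is equivalent, at these nodes, to conductances $\Lambda(v,w)\ge0$ placed between pairs of them. This $\Lambda$ is its \emph{response}. One has $\Lambda(v,w)>0$ exactly when some path joins $v$ to $w$ without passing through another marked node. In particular, a network with $k$ reactive elements is equivalent to one with the same reactive elements and at most $\binom{2k+2}{2}$ resistors.
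\item[(F3)] A matrix whose columns are signed incidence vectors of paths in an oriented tree is totally unimodular: all its minors are $0$ or $\pm1$.
\item[(F4)] A connected matroid is determined by its circuits through any one element (Lehman). A simple $3$-connected graph, with its edge labels, is determined by its cycle matroid up to isolated nodes. The dual of the cycle matroid of a nonplanar graph is not the cycle matroid of any graph (Whitney).
\end{itemize}

The \emph{graph of} $\Lambda$ has an edge wherever $\Lambda(v,w)>0$. Denote by $\rho(\Lambda)$ the least number of resistors in a network with response $\Lambda$, where unmarked nodes are allowed.

\section{Main Results}

Let $N_*$ be the following network on the nodes $1,\dots,6$, with terminals $1$ and $2$.
\begin{center}
\begin{tabular}{c|cccccccc}
nodes & 2--3 & 3--4 & 4--5 & 2--5 & 1--4 & 3--6 & 1--6 & 5--6\\ \hline
element & $C=1$ & $C=1$ & $C=1$ & $L=1$ & $L=3$ & $L=3$ & $L=1$ & $R=1$
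\end{tabular}
\end{center}
Its augmented graph is $K_{3,3}$. Its mechanical analogue has three inerters, four springs and one damper.

\begin{theorem}\label{th1}
The impedance of $N_*$ is
\begin{equation*}
Z_*(s)=\frac{9s^7+12s^6+66s^5+47s^4+27s^3+15s^2+2s+1}{12s^6+7s^5+47s^4+22s^3+15s^2+2s+1}.
\end{equation*}
It satisfies $\nu(Z_*)=7$ and $\mu(Z_*)=8$, whereas $\nu(1/Z_*)\ge8$ and $\mu(1/Z_*)\ge9$.
\end{theorem}

\begin{theorem}\label{th2}
\begin{enumerate}
\item The set $\{Z:\mu(Z)\le N\}$ is closed under $Z\mapsto1/Z$ if and only if $N\le7$. The set $\{Z:\nu(Z)\le N\}$ is not closed under this map for any $N\ge7$.
\item For every integer $B\ge1$ there is a positive-real $Z\in\mathbb Q(s)$ of degree $7B$ with
\[
\nu(Z)=7B,\qquad \mu(Z)=8B,\qquad \nu(1/Z)\ge8B,\qquad \mu(1/Z)\ge9B.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th3}
Let $\Lambda$ be a rational response on $q\ge5$ nodes whose graph is $2$-connected. Let $B\ge1$ be an integer, $m=\binom q2-1$ and $n=2mB$. There is a positive-real $Z\in\mathbb Q(s)$ of degree $n$ such that:
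\begin{enumerate}
\item $n+\min\{B,\,m+\rho(\Lambda)\}\le\mu(Z)\le n+m+\rho(\Lambda)$;
\item the augmented graph of every realization of $Z$ with fewer than $n+B$ elements has $K_q$ as a minor;
\item $\mu(1/Z)\ge n+B$.
\end{enumerate}
\end{theorem}

Fix $\Lambda$ and let $B$ grow. Then $\mu(Z)-\deg Z$ stays bounded, while $\mu(1/Z)-\deg Z$ grows at least linearly. Since the graphs drawn on a fixed surface exclude some $K_q$ as a minor, restricting networks to any fixed surface costs a constant factor greater than one on suitable impedances of arbitrarily large degree.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP. A number is \emph{written with a binary exponent} if it is given as $p\,2^e$, where the rational $p$ and the integer $e$ are both written in binary.

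\begin{theorem}\label{th4}
The following problem is $\exists\mathbb R$-complete: given an integer $N$ and a network whose element values are written with binary exponents, decide whether its impedance $Z$ satisfies $\mu(Z)\le N$.
\end{theorem}

The hardness proof needs the exponents. No claim is made for inputs written as ordinary fractions, or for minimization among series-parallel networks.

\section{A Basic Lemma}

Consider a sequence of networks with one labeled graph and impedances $Z_k$. A \emph{scale} is a sequence $(\eta_k,\omega_k)$ of pairs of positive numbers. The function $Z_k(\omega_ks)/\eta_k$ is realized with the normalized values $R/\eta_k$, $L\omega_k/\eta_k$ and $C\omega_k\eta_k$. For finitely many scales, one may pass to a subsequence along which all normalized values converge in $[0,\infty]$, and this will always be done. An element is \emph{active} at a scale if its limit is neither $0$ nor $\infty$.

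\begin{lemma}\label{limit}
The resistance between two nodes of a graph is a continuous function $[0,\infty]^E\to[0,\infty]$ of the edge conductances, where $0$ means deletion and $\infty$ means contraction. Consequently, if $Z_k(\omega_ks)/\eta_k\to Z(s)\in(0,\infty)$ for all $s>0$, then $Z$ is realized by a minor of the graph that consists of active elements with their limiting values.
\end{lemma}
\begin{IEEEproof}
The effective conductance is the least power dissipated by a potential with unit terminal voltage. At a point where it is finite, an optimal potential has no drop across edges of infinite conductance. The power of this fixed potential is continuous at that point. Hence the effective conductance is upper semicontinuous. The same argument with unit flows shows that its reciprocal is upper semicontinuous, so both are continuous. Apply this for each $s>0$, and discard components that do not contain the terminals.
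\end{IEEEproof}

\section{Lemmas on Seven-Reactive Realizations and Proof of Theorem~\ref{th1}}

Write $\lambda=s^2$ and
\begin{gather*}
a=12\lambda^3+47\lambda^2+15\lambda+1,\qquad h=9\lambda^3+26\lambda^2+13\lambda+1,\\
\Delta=3\lambda^2+21\lambda+2,\qquad e=7\lambda^2+22\lambda+2,\qquad d=(3\lambda+1)\Delta .
\end{gather*}
Then $H:=1/Z_*=(a+se)/(a+sd)$, and
\begin{equation}\label{ident}
a-h=\lambda\Delta,\qquad a+h=(3\lambda+1)e,\qquad a^2-\lambda de=h^2 .
\end{equation}
At $\lambda=0,-1/3,-1,-3$, the values of $h$ are $1,-7/9,5,-47$. Thus $h$ has six distinct nonzero imaginary roots in $s$. On the imaginary axis, $\operatorname{Re}H=h^2/|a+sd|^2$.

For $W=[w_1\ w_2]$ and symmetric matrices $D$ and $K$, put $z=W^T(sD+K/s)^{-1}W$. The formula for a rank-one update gives
\begin{equation}\label{load}
w_1^T\big(sD+K/s+g\,w_2w_2^T\big)^{-1}w_1=\frac{z_{11}+g\det z}{1+gz_{22}} .
\end{equation}

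\begin{lemma}\label{star}
The impedance of $N_*$ is $Z_*$, and $\deg Z_*=7$.
\end{lemma}
\begin{IEEEproof}
Each inductor closes a loop along the path $1,2,\dots,6$. Number these loops $0,1,2,3$ in the order of the table. By loop analysis, the admittance of $N_*$ is the left side of \eqref{load}, with $g=1$, $D=\operatorname{diag}(1,3,3,1)$, $K=FF^T$ and
\[
W=\begin{bmatrix}0&0\\1&0\\0&1\\1&1\end{bmatrix},\qquad
F=\begin{bmatrix}1&1&1\\1&1&0\\0&1&1\\1&1&1\end{bmatrix}.
\]
For $w_\pm=w_1\pm w_2$, multiplication verifies that $(\lambda D+K)^{-1}w_-=w_-/(3\lambda+1)$ and
\[
(\lambda D+K)^{-1}w_+=\frac{(-1,0,0,1)^T}{\lambda}+\frac{(3\lambda-1,\ \lambda+2,\ \lambda+2,\ 3\lambda-1)^T}{\Delta}.
\]
Together with \eqref{ident}, this gives
\begin{equation}\label{twoport}
z=\frac1{sd}\begin{bmatrix}a&h\\h&a\end{bmatrix},
\end{equation}
so \eqref{load} equals $H$.

By \eqref{ident}, a common root of $a+sd$ and $a+se$ is a root of $h$, so it is imaginary and nonzero. Taking imaginary parts gives $d=e=0$. This is impossible, because $e$ is an irreducible quadratic over $\mathbb Q$ that is not proportional to $\Delta$.
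\end{IEEEproof}

\begin{lemma}\label{model}
Suppose that a network with at most seven reactive elements has impedance $H$. Then it has exactly seven, and $H$ equals the left side of \eqref{load}, where $g>0$, $D$ is the diagonal matrix of capacitances, and $K=FL^{-1}F^T$ with $L$ the diagonal matrix of inductances. The columns of $[W\ F]$ are signed incidence vectors of paths in one tree whose edges are the capacitors.
\end{lemma}
\begin{IEEEproof}
Let there be $n_C$ capacitors and $n_L$ inductors. The denominator in (F1) is a Laurent polynomial with exponents between $-n_L$ and $n_C$. Since $H$ has seven finite nonzero poles, $n_C+n_L=7$ and the exponent $n_C$ occurs. Hence some spanning tree $\mathcal T$ contains all the capacitors and no inductor.

Let $x$ be the vector of capacitor voltages, and let $y$ consist of the source current and the inductor currents. Because $\mathcal T$ exists, $x$ and $y$ can be prescribed freely and determine all the other voltages and currents. By superposition, the power dissipated is $x^TGx+y^TRy$. Here $G$ is the conductance matrix seen by the capacitors when $y=0$, and $R$ is the resistance matrix seen by the current sources when $x=0$. The cross term vanishes by Tellegen's theorem.

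The resulting state equations have seven states and a transfer function of degree seven. They are therefore controllable, with characteristic polynomial $(a+sd)/9$. Write $p_k/(a+sd)$ for the transfer function from the source current to the voltage of the $k$th resistor. The balance of average power gives
\[
\sum_k|p_k|^2/R_k=h^2\qquad\text{on the imaginary axis}.
\]
Each polynomial $p_k$ thus has degree at most six and vanishes at the six roots of $h$. It is a constant multiple of $h$. By controllability, a linear form in $(x,y)$ is determined by its transfer function. Hence all resistor voltages are multiples of one linear form $\phi(x,y)$, whose transfer function $h/(a+sd)$ has relative degree one.

Since the power is a positive multiple of $\phi^2$ and has no cross term, $\phi$ depends only on $x$ or only on $y$. Suppose that it depends only on $y$. It does not involve the source current, because its transfer function is strictly proper. The row and column of $R$ belonging to the source then vanish, so the source current does not enter the inductor equations directly. All inductor currents then have relative degree at least two, and so does $\phi$. This is a contradiction. Hence $R=0$ and $G$ has rank one.

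Since $R=0$, the current of any one current source returns entirely through capacitors when $x=0$. Thus the ends of the source, and those of each inductor, are joined by a path of capacitors. These paths define $w_1$ and $F$.

Contract the resistors of $\mathcal T$ to obtain a tree of capacitors. Each resistor outside $\mathcal T$ defines a path in this tree. By the voltage law and uniqueness of the solution, $x^TGx=0$ exactly when $x$ is orthogonal to the vectors of all these paths. They therefore span a line, and $G=g\,w_2w_2^T$ for one of them, $w_2$. The state equations are
\begin{equation}\label{state}
D\dot x=-g\,w_2w_2^Tx-Fi_L+w_1i,\qquad L\,di_L/dt=F^Tx,\qquad v=w_1^Tx ,
\end{equation}
which proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{cases}
In Lemma~\ref{model} there are four capacitors, and \eqref{twoport} holds after a choice of sign for $w_2$. The kernel of $F^T$ is spanned by a vector $u$. After numbering the capacitors $0,1,2,3$ and choosing their orientations, one of the following holds:
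\begin{center}
\begin{tabular}{c|cccc}
 & $D$ & $w_1^T$ & $w_2^T$ & $u^T$\\ \hline
Case A & $\operatorname{diag}(1,3,3,1)$ & $(0,1,0,1)$ & $(0,0,1,1)$ & $(-1,0,0,1)$\\
Case B & $\operatorname{diag}(2,3,3,2)$ & $(1,1,0,1)$ & $(1,0,1,1)$ & $(0,0,0,1)$
\end{tabular}
\end{center}
The eigenvalues of $D^{-1}K$ are $0$, $1/3$, and two numbers with sum $7$ and product $2/3$.
\end{lemma}
\begin{IEEEproof}
With $g$ replaced by zero, the state matrix of \eqref{state} is similar to a skew-symmetric matrix of order seven. Its characteristic polynomial $\chi$ is odd, as is $z$. By the determinant formula for a rank-one update, $\chi\cdot(1+gz_{22})=(a+sd)/9$. Separating odd and even parts, first here and then in \eqref{load}, one obtains
\[
\chi=\frac{sd}9,\qquad gz_{22}=z_{11}=\frac a{sd},\qquad g\det z=\frac ed,\qquad gz_{12}^2=\frac{h^2}{(sd)^2}.
\]
The root $0$ of $\chi$ is simple, so the kernels of $F$ and $F^T$ have total dimension one. Since $z_{11}$ has a pole at $0$, $K$ is singular. Hence $F$ is a $4\times3$ matrix of rank three. The eigenvalues of $D^{-1}K$ are read from $d$.

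Let $u$ be the vector of signed $3\times3$ minors of $F$. By (F3), its entries and the numbers $u^Tw_i=\pm\det[F\ w_i]$ belong to $\{0,\pm1\}$. The residue of $z$ at $0$ is $W^Tuu^TW/(u^TDu)$, and the residues of $z_{11}$ and $gz_{22}$ are both $1/2$. It follows that $g=1$ and $u^TDu=2$. With suitable signs, \eqref{twoport} holds and $u^Tw_1=u^Tw_2=1$.

At infinity, \eqref{twoport} gives
\[
W^TD^{-1}W=\begin{bmatrix}4/3&1\\1&4/3\end{bmatrix}.
\]
Thus, up to orientation, $W$ has a row $(1,1)$, and then (F3) excludes a row $(1,-1)$. The reciprocal capacitances of the rows of types $(1,0)$, $(0,1)$ and $(1,1)$ sum to $1/3$, $1/3$ and $1$, respectively. Capacitances of the first two types are at least $3$, so $u$ vanishes on them because $u^TDu=2$.

There are at most two rows of type $(1,1)$. Since $u^Tw_1=1$, the vector $u$ is nonzero on exactly one of them. If there is only one such row, its capacitance is $1$. Then $u$ must also be nonzero on a row $(0,0)$ of capacitance $1$, which is Case A. If there are two, $u$ is a unit vector and both capacitances equal $2$, which is Case B.
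\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th1}]
Neither $Z_*$ nor $H$ is lossless. By Lemma~\ref{star}, it therefore suffices to exclude the two cases of Lemma~\ref{cases}. From \eqref{twoport} and \eqref{ident},
\begin{equation}\label{pm}
w_-^T(\lambda D+K)^{-1}w_-=\frac2{3\lambda+1},\qquad
w_+^T(\lambda D+K)^{-1}w_+=\frac{2e}{\lambda\Delta}=\frac{14}{3\lambda}-\frac{18}{\lambda^2}+\cdots .
\end{equation}
The first function has only one pole. By the spectral theorem, $D^{-1}w_-$ is an eigenvector of $D^{-1}K$ with eigenvalue $1/3$. Since $w_-=(0,1,-1,0)^T$, this means that $Kw_-=w_-$. The block of $K$ with indices $0,1,2$ is therefore
\[
\begin{bmatrix}\alpha&\beta&\beta\\ \beta&\gamma+1&\gamma\\ \beta&\gamma&\gamma+1\end{bmatrix}.
\]
As $Ku=0$, row $3$ of $K$ equals row $0$ in Case A and vanishes in Case B.

Put $(\xi,\eta)=(2\alpha,2\beta)$ and $v_1=(1,0,0,1)^T$ in Case A. Put $(\xi,\eta)=(\alpha/2,\beta)$ and $v_1=(1,0,0,0)^T$ in Case B. In both cases let $\zeta=(2\gamma+1)/3$ and $v_2=(0,1,1,0)^T$. Then
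\[
D^{-1}Kv_1=\xi v_1+\tfrac13\eta v_2,\qquad D^{-1}Kv_2=\eta v_1+\zeta v_2 .
\]
This plane is complementary to $u$ and $w_-$, so it carries the two remaining eigenvalues. Moreover, \eqref{pm} gives $w_+^TD^{-1}KD^{-1}w_+=18$. In both cases these conditions read
\[
\xi+\zeta=7,\qquad 3\xi\zeta-\eta^2=2,\qquad 3\xi+2\eta+\zeta=27 .
\]
Thus $\eta=10-\xi$ and $4\xi^2-41\xi+102=0$, so $\xi=6$ or $\xi=17/4$. The candidates for $(\alpha,\beta,\gamma)$ are
\[
\text{Case A: }(3,2,1),\ \big(\tfrac{17}8,\tfrac{23}8,\tfrac{29}8\big);\qquad
\text{Case B: }(12,4,1),\ \big(\tfrac{17}2,\tfrac{23}4,\tfrac{29}8\big).
\]
Since the entries of $F$ are $0$ or $\pm1$, one has $|\beta|\le\min\{\alpha,\gamma+1\}$. Only the first candidate satisfies this inequality.

Now $K_{01}=K_{11}$ and $K_{02}=K_{22}$. Hence, in every column $f$ of $F$, a nonzero entry $f_1$ or $f_2$ equals $f_0$. Also $f_3=f_0$, because $u^Tf=0$. From $K_{12}=1$ and $K_{11}=K_{22}=2$, it follows that the columns of $F$ have the supports $\{0,1,2,3\}$, $\{0,1,3\}$ and $\{0,2,3\}$. Those of $W$ are $\{1,3\}$ and $\{2,3\}$.

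All five sets must be paths in one tree with four edges. The first shows that the tree is itself a path. The last two show that edge $3$ lies between edges $1$ and $2$ and is adjacent to both. Edge $0$ is then at one end, so one of $\{0,1,3\}$ and $\{0,2,3\}$ is not a path. This contradiction proves the theorem.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th2}}

\emph{Part 1.} The augmented graph of a network with at most seven elements has at most eight edges. It is planar by Kuratowski's theorem, and the dual network realizes the reciprocal impedance.

For the other assertions, it suffices to construct, for every $j\ge0$, a function $H_j$ with the following properties: it is not lossless, it has a zero or a pole at infinity, $\nu(H_j)\ge8+j$, and $1/H_j$ is realized with $7+j$ reactive elements and one resistor. Start with $H_0=H$.

If $H_j\sim\kappa/s$ at infinity, put $H_{j+1}=H_j+\varepsilon s$. Its reciprocal is realized by adding one capacitor in parallel. Suppose that $\nu(H_{j+1})\le8+j$ along a sequence $\varepsilon\to0$. By (F2), the realizations may be taken to have one labeled graph. At the scale $(1,1)$ the limit is $H_j$, so all the reactive elements are active by Lemma~\ref{limit}. At the scale $(\varepsilon^{1/2},\varepsilon^{-1/2})$ the limit is $\kappa/s+s$. This requires an inductance of order $\varepsilon$, which is not active at the first scale. Thus $H_{j+1}$ has the required properties for small $\varepsilon$.

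If $H_j$ has a pole at infinity, put $1/H_{j+1}=1/H_j+\varepsilon s$. The same argument applies, since the scale $(\varepsilon^{-1/2},\varepsilon^{-1/2})$ requires a capacitance of order $\varepsilon$.

\emph{Part 2.} Let
\[
\frac1{Z_\varepsilon(s)}=\sum_{b=1}^B\varepsilon^bH(\varepsilon^{2b}s).
\]
Then $Z_\varepsilon$ is realized by $B$ rescaled copies of $N_*$ in parallel. For small $\varepsilon$ the summands have no common pole, so the degree is $7B$.

Since $H(0)=1$ and $H(s)=O(1/s)$, the limit of $1/Z_\varepsilon$ at the scale $(\varepsilon^b,\varepsilon^{-2b})$ is $H$. The resistances, inductances and capacitances active at this scale have orders $\varepsilon^b$, $\varepsilon^{3b}$ and $\varepsilon^b$. No element is therefore active for two values of $b$. In any sequence of realizations with one labeled graph, Lemma~\ref{limit} and Theorem~\ref{th1} give at least eight reactive elements and one resistor for each $b$. By (F2), it follows that $\nu(1/Z_\varepsilon)\ge8B$ and $\mu(1/Z_\varepsilon)\ge9B$ for all small $\varepsilon$. The scales $(\varepsilon^{-b},\varepsilon^{-2b})$ give $\mu(Z_\varepsilon)\ge8B$ in the same way. Choosing $\varepsilon$ rational completes the proof.

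\section{Lemmas on Resistive Frames and Proof of Theorem~\ref{th3}}

A \emph{frame} is a connected graph with two distinct terminals, whose edges are resistors and $m$ numbered \emph{sockets}. Its \emph{function} $g(y)$ is its impedance when socket $i$ has admittance $y_i$. For a set $S$ of sockets, $g(S)$ denotes the value with the sockets in $S$ shorted and the others open. The frame \emph{carries} $f$ if $f(y)=g(c_1y_1,\dots,c_my_m)$ for some positive constants $c_i$. Put $f^*(y)=1/f(1/y_1,\dots,1/y_m)$ and $[j]=\{1,\dots,j\}$.

Suppose that $f=P/Q$, where $P=\sum_Sp_S\prod_{i\in S}y_i$ and $Q=\sum_Sq_S\prod_{i\in S}y_i$, with $p_S,q_S>0$ for all $S\subseteq[m]$. Then $f(S)=p_S/q_S$. Such an $f$ is called \emph{separating} if, in some numbering of the variables,
\begin{equation}\label{sep}
f([j])\ne f([j-1])\quad\text{and}\quad f([j])\ne f([j-1]\cup\{l\})\qquad\text{for all $j$ and all $l>j$}.
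\end{equation}

The first lemma recovers a function of $m$ variables from one generic impedance.

\begin{lemma}\label{alg}
Let $f=P/Q$ be separating, with coefficients in a field $\mathbb K\subset\mathbb R$. Let $t_1,\dots,t_m>0$ be algebraically independent over $\mathbb K$. Then $P(st)$ and $Q(st)$ are coprime polynomials in $s$.

Suppose further that $f(st)=g(su)$ for some positive vector $u\in\mathbb R^m$, where $g$ is a ratio of nonzero polynomials over $\mathbb K$ with nonnegative coefficients and degree at most one in each variable. Then, after renumbering the variables of $g$, one has $f(y)=g(c_1y_1,\dots,c_my_m)$ with all $c_i>0$.
\end{lemma}
\begin{IEEEproof}
Let $P_k$ and $Q_k$ be the homogeneous parts of degree $k$, and let
\[
\Phi=(P_1,\dots,P_m,Q_1,\dots,Q_m):\mathbb C^m\to\mathbb C^{2m}.
\]
If $y\ne0$ has support $S$, then $Q_{|S|}(y)\ne0$. The forms $Q_k$ thus have no common zero except $0$. Hence $\mathbb K[y]$ is integral over $\mathbb K[\Phi]$, and $\Phi$ is proper.

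Next, let $v=(\theta,\theta^2,\dots,\theta^m)$. It will be shown that $\Phi(v')=\Phi(v)$ implies $v'=v$ for small $\theta>0$. Consider such points $v'$ along a sequence $\theta\to0$, passing to subsequences as needed. Their coordinates are nonzero, because $Q_m(v)\ne0$. Let the permutation $\pi$ sort them by decreasing modulus. Note that $Q_k(v)\sim q_{[k]}\theta^{1+\dots+k}$.

Assume that $|v'_{\pi(j)}|\asymp\theta^j$ for $j<k$, and put $\tau=|v'_{\pi(k)}|$. Let $l\ge k$ be the last index for which $|v'_{\pi(l)}|/\tau$ has a nonzero limit. A single monomial dominates $Q_l(v')$, which gives $\tau\asymp\theta^{(k+l)/2}$. Bounding the monomials of $Q_k(v')$ gives $\theta^k=O(\tau)$. Hence $l=k$, and by induction $|v'_{\pi(k)}|\asymp\theta^k$ for all $k$.

Taking limits in $P_k/Q_k$ now gives $f(\pi[k])=f([k])$ for all $k$. By \eqref{sep}, $\pi$ is the identity, and then $v'_k/v_k\to1$. The polynomial maps
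\[
\xi\mapsto\big(Q_k(v_1\xi_1,\dots,v_m\xi_m)/Q_k(v)\big)_{k}
\]
converge to $\xi\mapsto(\xi_1\cdots\xi_k)_k$, whose Jacobian is nonsingular at $(1,\dots,1)$. For small $\theta$, they are injective immersions on a fixed neighborhood of that point. Thus $v'=v$, and $\Phi$ is an immersion at $v$. By properness, the fibers through all points near $v$ are also single points. Therefore $\Phi$ is birational onto its image, that is, $\mathbb K(\Phi)=\mathbb K(y)$.

The roots of $P(sv)$ and $Q(sv)$ are asymptotic to $-\theta^{-k}p_{[k-1]}/p_{[k]}$ and $-\theta^{-k}q_{[k-1]}/q_{[k]}$, for $1\le k\le m$. They are distinct by \eqref{sep}. The resultant of $P(sy)$ and $Q(sy)$ is thus a nonzero polynomial over $\mathbb K$, which proves the first assertion.

The numerator and denominator of $g(su)$ have degree at most $m$. By coprimality, they equal $P(st)$ and $Q(st)$ up to a common constant. This constant lies in $\mathbb K$, as is seen at $s=0$, and may be taken to be $1$. So the coordinates of $\Phi(t)$ lie in $\mathbb K[u]$. Each $t_i$ therefore belongs to $\mathbb K(u)$ and is integral over $\mathbb K[u]$.

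In particular, the $u_j$ are algebraically independent. The polynomial ring $\mathbb K[u]$ is integrally closed, so each $t_i$ is a nonconstant element of it. The coefficient of $s^m$ shows that $t_1\cdots t_m$ is a constant multiple of $u_1\cdots u_m$. By unique factorization, $u_i=c_it_i$ after renumbering, with $c_i\in\mathbb K$ positive. The identity $f(t)=g(c_1t_1,\dots,c_mt_m)$ at an algebraically independent point holds identically.
\end{IEEEproof}

The next lemma forces one resistor network to be used at many frequencies. Let $f$ be the function of a frame. Place $B$ series $LC$ branches in parallel in each socket, so that the impedance is
\begin{equation}\label{tails}
Z_\varepsilon(s)=f(y(s)),\qquad
y_i(s)=\sum_{b=1}^B\left(\frac1{\varepsilon^{2b-1}t_{bi}\,s}+\frac{\varepsilon^{2b}s}{t_{bi}}\right)^{-1}.
\end{equation}
This uses $n=2mB$ reactive elements.

\begin{lemma}\label{freq}
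Suppose that $f$ and $f^*$ are separating, with coefficients in a field $\mathbb K_0\subset\mathbb R$, and that the $t_{bi}>0$ are algebraically independent over $\mathbb K_0$. For all sufficiently small $\varepsilon$, the degree of $Z_\varepsilon$ is $n$ and the following holds. Every realization of $Z_\varepsilon$ (resp. $1/Z_\varepsilon$) with at most $n+k$ elements, where $k<B$, has as a minor a frame with at most $k$ resistors that carries $f$ (resp. $f^*$).
\end{lemma}
\begin{IEEEproof}
Write $t_b=(t_{b1},\dots,t_{bm})$. At the scales $(1,\varepsilon^{-(2b-1)})$ and $(1,\varepsilon^{-2b})$, the limits of $Z_\varepsilon$ are $f(st_b)$ and $f(t_b/s)$. By Lemma~\ref{alg}, each has $m$ finite nonzero poles. For rational functions of bounded degree, poles of the limit are limits of poles. Hence $\deg Z_\varepsilon=n$ for small $\varepsilon$.

There are finitely many labeled graphs with at most $n+k$ elements. It therefore suffices to consider one that realizes $Z_\varepsilon$ along a sequence $\varepsilon\to0$. Let it have $k'$ resistors. Each of the $2B$ scales has at least $m$ active reactive elements, and no reactive element is active twice. Thus $k'\le k$, and at most $k-k'$ scales have more than $m$.

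The limiting resistances are the same at all these scales. Let $\mathbb K$ be generated over $\mathbb K_0$ by the finite ones. The $mB$ numbers $t_{bi}$ have transcendence degree at least $mB-k'$ over $\mathbb K$. So at most $k'$ of the vectors $t_b$ are algebraically dependent over $\mathbb K$.

Since $(k-k')+k'<B$, there is a $b$ such that $t_b$ is algebraically independent over $\mathbb K$ and exactly $m$ reactive elements are active at the scale $(1,\varepsilon^{-(2b-1)})$. Let $u$ be the vector of their limiting values. By Lemma~\ref{limit} and (F1), $f(st_b)=g(su)$, where $g$ is as in Lemma~\ref{alg} and its variables are the capacitor admittances and the inductor impedances. That lemma identifies $g$ with $f$ up to positive scalings.

Now $f$ is nonincreasing and nonconstant in each variable, whereas $g$ is nondecreasing in the impedance of an inductor. Thus the $m$ elements are capacitors. Regarded as sockets, they give the required frame. For $1/Z_\varepsilon$, use instead the scales $(1,\varepsilon^{-2b})$, at which the limits are $f^*(s/t_{b1},\dots,s/t_{bm})$.
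\end{IEEEproof}

Now let $\Lambda$, $q$ and $m$ be as in Theorem~\ref{th3}. Take a resistor network with response $\Lambda$ on the nodes $1,\dots,q$, with terminals $1$ and $2$. Across each of the $m$ other pairs of nodes, connect a socket in series with a resistance $\delta r_i$. Let $f_\delta$ be the function of this frame. It depends on the resistor network only through $\Lambda$. Identify the sockets and the source with the edges of $K_q$.

\begin{lemma}\label{core}
Let $r_1,\dots,r_m>0$ be algebraically independent over $\mathbb Q$.
\begin{enumerate}
\item If $\delta>0$ is transcendental over $\mathbb Q(r)$, then $f_\delta$ and $f_\delta^*$ are separating.
\item Given $B$, the following holds for all sufficiently small $\delta$ and all frames with fewer than $B$ resistors. No such frame carries $f_\delta^*$. Any that carries $f_\delta$ has at least $m+\rho(\Lambda)$ resistors, and its augmented graph has $K_q$ as a minor.
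\end{enumerate}
\end{lemma}
\begin{IEEEproof}
\emph{Part 1.} Use the conductances $\Lambda$ themselves as the resistor network. The resistors connect all nodes, and the sockets together with the source form a forest. By (F1), all the coefficients $p_S$ and $q_S$ are positive.

Number first the sockets at node $1$. Then $f_\delta([j])$ depends on $r_j$, as can be seen by setting the other $r_i$ to $0$ or $\infty$. For a socket $\{1,v\}$, open all the others. Node $v$ is joined to $2$ by a path avoiding $1$, so its potential differs from that of $1$ by the maximum principle. For a socket $\{v,w\}$ not at $1$, name its ends so that some path from $2$ to $w$ avoids $1$ and $v$. Short $\{1,v\}$ and open the others. Again the two ends have different potentials. In either case, adding the $j$th branch strictly lowers the resistance.

By specialization, $f_\delta([j])$ depends on all of $r_1,\dots,r_j$, whereas $f_\delta(S)$ involves no $r_i$ with $i\notin S$. Algebraic independence gives \eqref{sep} for $f_\delta$. Since $f^*_\delta(S)=1/f_\delta([m]\setminus S)$, it also gives \eqref{sep} for $f^*_\delta$ in the reverse numbering.

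\emph{Part 2.} An elementary identity is needed. For $x,\alpha,\beta\ge0$, put $X=x+\alpha$, $Y=x+\beta$ and $U=x+\alpha\beta/(\alpha+\beta)$, with $0/0=0$. Then
\begin{equation}\label{three}
x=U-\sqrt{(X-U)(Y-U)} .
\end{equation}
Give the edges of $K_q$ other than $\{1,2\}$ positive resistances. Apply \eqref{three} to the paths $1,v,2$ and $1,w,v,2$ and to their union. This recovers the resistances of the edges $\{v,2\}$, and then those of $\{1,v\}$ and $\{v,w\}$. Thus
\begin{quote}
$(\ast)$ the edge resistances are determined by, and are algebraic over, the resistances between $1$ and $2$ of the subgraphs that connect these nodes.
\end{quote}

As before, it suffices to consider one graph with $k$ resistors that carries $f_\delta$ along a sequence $\delta\to0$. The limit of $f_\delta(S)/\delta$ is the resistance of the subgraph $S$ with edge resistances $r_i$. When finite, it belongs to the field generated by the finite nonzero limits of the numbers $R/\delta$, by Lemma~\ref{limit}. By $(\ast)$, this field has transcendence degree at least $m$. Hence at least $m$ resistances are of order $\delta$.

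Now take the limit without rescaling. At most $k-m$ resistors remain. The function $f_\delta$ tends to the resistance $f_0(y)$ of $K_q$ with conductances $\Lambda+y$. One has $f_0(S)=0$ exactly when $S$ contains a path from $1$ to $2$. In particular, $f_0$ depends on every $y_i$, so no constant $c_i$ tends to $0$ or $\infty$. The limit is therefore a frame that carries $f_0$.

In this frame, the graph formed by the sockets and the source has the same circuits through the source as $K_q$. Every socket lies on such a circuit, so its matroid is connected. By (F4), this graph is $K_q$ with the same edge labels, which gives the minor. Next, open the sockets outside a set $S$ and multiply the admittances in $S$ by a common factor tending to infinity. This makes the resistors negligible, so $(\ast)$ gives $c_i=1$ for all $i$.

It remains to show that the resistors have response $\Lambda$ at these $q$ nodes. Partition the nodes into nonempty sets $V_1\ni1$, $V_2\ni2$ and $V_3$, and short the sockets inside each set. Let $x$, $\alpha$ and $\beta$ be the total conductances of the response between $V_1$ and $V_2$, between $V_1$ and $V_3$, and between $V_2$ and $V_3$. Shorting $V_3$ to $V_2$, to $V_1$, or to neither gives the terminal conductances $X$, $Y$ and $U$. By \eqref{three}, $f_0$ determines $x$, $\alpha$ and $\beta$.

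Taking two of the sets to be single nodes determines the entries at $\{1,2\}$, $\{1,v\}$ and $\{2,v\}$. Taking $V_1=\{1,w\}$ and $V_3=\{v\}$ then determines those at $\{v,w\}$. The response is thus $\Lambda$, and $k-m\ge\rho(\Lambda)$.

Finally, suppose that one graph carries $f_\delta^*$ along a sequence $\delta\to0$. Multiply its resistances by $\delta$ and take the limit, keeping all sockets. The number $\delta f^*_\delta(S)=\delta/f_\delta([m]\setminus S)$ tends to zero exactly when the sockets outside $S$ do not connect $1$ to $2$. In the limiting graph of sockets and source, the circuits through the source are therefore the minimal cuts of $K_q$ through $\{1,2\}$. These cover all edges. By (F4), the cycle matroid of this graph is dual to that of $K_q$, which is impossible for $q\ge5$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th3}]
Use $f=f_\delta$ in \eqref{tails}. A smallest network with response $\Lambda$ gives the upper bound in Part 1. List the parameters in the order
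\begin{equation}\label{params}
(r_1,\dots,r_m,\ \delta,\ t_{11},\dots,t_{Bm},\ \varepsilon)=(1/\xi_1,\dots,1/\xi_\ell).
\end{equation}
By Lemmas~\ref{freq} and \ref{core}, the degree is $n$ and Parts 1--3 hold whenever the $\xi_j$ are algebraically independent and each is sufficiently large in terms of its predecessors.

These assertions concern finitely many labeled graphs. By quantifier elimination, their truth depends only on the signs of finitely many nonzero integer polynomials in $\xi$. When each $\xi_j$ is sufficiently large in terms of its predecessors, every such polynomial has the sign of its lexicographically leading coefficient. This is so whether or not the $\xi_j$ are algebraically independent. They can therefore be taken to be integers, and then $Z\in\mathbb Q(s)$.
\end{IEEEproof}

\section{A Lemma on Resistor Networks and Proof of Theorem~\ref{th4}}

The problem ETR-INV asks whether a system of equations of the forms $x=1$, $x+y=z$ and $xz=1$ has a solution with all variables in $[1/2,2]$. It is $\exists\mathbb R$-complete \cite{AAM22}.

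\begin{lemma}\label{gadget}
From an instance of ETR-INV one can compute, in polynomial time, an integer $k_0$ and a rational response $\Lambda$ on $q\ge5$ nodes with a $2$-connected graph. They satisfy $\rho(\Lambda)\ge k_0$, with equality if and only if the instance is solvable.
\end{lemma}
\begin{IEEEproof}
\emph{Normal form.} For each variable $z$, introduce $z'$ with $z+z'=5/2$. Replace $x+y=z$ by $x+y+z'=5/2$, and $xz=1$ by $1/x+z'=5/2$. To make the system connected, introduce one variable $o$ and the equations $z+z'+o=3$. All variables range over $[1/2,2]$, and solvability is unchanged. Each equation now prescribes a sum of variables and reciprocals of variables.

\emph{Cells.} A \emph{star} joins one unmarked node to some marked nodes $v$ by conductances $g_v$. Its response is $\beta_v\beta_w$, with weights $\beta_v=g_v/(\sum_w g_w)^{1/2}$. Every positive vector of weights occurs.

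The marked nodes will come in \emph{groups} of three. For $v\ne w$, the value $\Lambda(v,w)$ will depend only on the groups $G\ni v$ and $G'\ni w$, and is written $\Lambda(G,G')$, where $G=G'$ is allowed. Unspecified values are zero.

A \emph{variable cell} has four groups $G_1,\dots,G_4$, with
\[
\Lambda(G_1,G_3)=\Lambda(G_2,G_4)=\tfrac53,\qquad \Lambda(G_2,G_3)=\Lambda(G_1,G_4)=\tfrac43,\qquad \Lambda(G_1,G_2)=\tfrac{50}9 .
\]
It has two \emph{blocks}, $G_1\cup G_2\cup G_j$ for $j=3,4$. The \emph{private pairs} of such a block join $G_1\cup G_2$ to $G_j$. Two stars, one on each block, reproduce the displayed values exactly when their weights are constant on groups and equal to
\[
\big(\tfrac53\sqrt x,\ \tfrac43\sqrt x,\ 1/\sqrt x\big),\qquad \big(\tfrac43\sqrt{\bar x},\ \tfrac53\sqrt{\bar x},\ 1/\sqrt{\bar x}\big),\qquad x,\bar x>0,\quad x+\bar x=\tfrac52 .
\]
Inside the four groups they contribute $x+40/9$, $\bar x+40/9$, $1/x$ and $1/\bar x$. Call $x$, $\bar x$, $1/x$ and $1/\bar x$ the \emph{outputs}. A sum of outputs is prescribed by identifying their groups to a single group $G$ and choosing $\Lambda(G,G)$, allowing for the constants $40/9$.

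A \emph{link cell} has two groups $G$ and $G'$, with $\Lambda(G,G')=1$. They form one block, whose private pairs join $G$ to $G'$. A star on it contributes $w$ inside $G$ and $1/w$ inside $G'$, for an arbitrary $w>0$.

Attach to a group $G$ a cycle of four link cells through three new groups, each with internal value $2$. If the first cell contributes $w$ to $G$, the others are determined by iterating $w\mapsto2-1/w$. All are positive exactly when $w>3/4$, and the total contribution to $G$ is
\[
w+\frac{3w-2}{4w-3}=2+\frac{4(w-1)^2}{4w-3}.
\]
This ranges over $[2,\infty)$. Prescribing the value $4$ for its sum with an output thus imposes exactly that the output is at most $2$.

\emph{Assembly.} Represent each variable $x$ by a chain of at least two variable cells with values $x_1=x,x_2,\dots$, and impose $1/x_j+\bar x_{j+1}=5/2$. Then $x_j$ alternates between $x$ and $1/x$. Impose the equations of the system on the outputs $x_j$, using indices that differ by at least three for different occurrences in one chain. Bound every unused output by $2$.

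The bounds on $1/\bar x_1$ and $1/\bar x_2$ say that $x\in[1/2,2]$, and all the other bounds then hold. Thus $\Lambda$ is realized by one star on each block exactly when the instance is solvable. Let $k_0$ be the sum of the numbers of nodes in the blocks. The graph of $\Lambda$ is connected, and it remains so after deleting a node, since the nodes of a group are adjacent and have the same other neighbors.

By the spacing of the indices, no two cells share two groups, and no three cells meet pairwise in three distinct groups. Consequently, a private pair lies in only one block, and every node adjacent to both of its ends lies in that block.

\emph{Lower bound.} Take any network with response $\Lambda$ and divide it into \emph{pieces}. A piece is either one resistor between marked nodes, or a component of the unmarked nodes together with all its incident resistors. By (F2), the marked nodes touched by a piece form a clique of the graph of $\Lambda$. Assign a piece to a block $T$ if it touches both ends of a private pair of $T$. It then touches no marked node outside $T$, and so it is assigned to no other block.

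Within the pieces assigned to $T$, charge a node $v\in T$ with $1$ for each resistor joining it to an unmarked node, and with $1/2$ for each resistor joining it to a marked node. The node $v$ lies in at least three private pairs of $T$, and each is covered by an assigned piece. Its charge is therefore at least $1$. Equality requires exactly one resistor of the first kind and none of the second. Hence $\rho(\Lambda)\ge k_0$.

If the network has exactly $k_0$ resistors, then every charge is $1$ and there are no uncharged resistors. All pieces are then stars, and each node of $T$ lies on exactly one star assigned to $T$. The private pairs of $T$ form a connected graph, so this is the same star for all its nodes. The instance is therefore solvable.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th4}]
\emph{Membership.} Let the input have $M$ elements. One may assume $1\le N<M$. The input values can be defined by polynomially many quadratic equations, using repeated squaring. For each pair among $N+1$ nodes, introduce a nonnegative conductance, capacitance and reciprocal inductance. Use variables in $\{0,1\}$ to require that at most $N$ of these are nonzero.

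For $s=1,\dots,2M+1$, require that the nodal equations of both networks with unit source current have solutions with equal terminal voltages. Both impedances have degree at most $M$, so this is equivalent to their equality. The result is an existential formula of polynomial length.

\emph{Hardness.} Take $\Lambda$ and $k_0$ from Lemma~\ref{gadget}. Put $B=m+k_0+1$ and $N=n+m+k_0$. The input network consists of the conductances $\Lambda$, the resistances $\delta r_i$ and the branches in \eqref{tails}, with the parameters \eqref{params}. By the proof of Theorem~\ref{th3}, if each $\xi_j$ is sufficiently large in terms of its predecessors, then $\mu(Z)\le N$ exactly when the instance is solvable.

It remains to choose $\xi$ in polynomial time. As above, $\mu(Z)\le N$ is expressed by an existential formula with free variables $\xi$, bounded degree and polynomial length $J$. By \cite[Chapter~14]{BPR06}, such a formula has a quantifier-free equivalent whose integer polynomials have degrees and coefficient bit lengths at most $A=2^{J^c}$, where $c$ is an absolute integer constant. This equivalent need not be computed.

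Put $E=A(\ell+3)$ and $\xi_j=2^{E^j}$ for $0\le j\le\ell$. Regard a polynomial in $\xi_1,\dots,\xi_j$ that obeys these bounds as a polynomial in $\xi_j$. Its coefficients evaluate to integers of modulus at most $2^{A(\ell+1)}\xi_{j-1}^A<\xi_j-1$. By Cauchy's root bound and induction on $j$, it has the sign of its lexicographically leading coefficient. This choice of $\xi$ therefore gives the required truth value.

All element values other than those of $\Lambda$ are now powers of two, with exponents of polynomial bit length. The reduction runs in polynomial time.
\end{IEEEproof}

\section{Conclusion}

For transformerless networks, the principle of duality preserves the least number of elements up to seven, and this range cannot be enlarged. From eight elements on, a realizability condition for $Z$ need not give one for $1/Z$. For the number of reactive elements, closure under reciprocals holds up to two, because three resistors then suffice \cite{JS12}, and it fails from seven on. The cases of three to six reactive elements are not settled here. Neither is the supremum of $\mu(1/Z)/\mu(Z)$, which is at least $9/8$.

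\end{document}
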